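# How Well Do Equilibria Predict Long-term Qualification under Fair Decisions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term effect of a fairness constraint is usually judged by the equilibrium of the dynamics it induces. We determine how reliable this is in the qualification model of Zhang et al. (NeurIPS 2020), where a unique equilibrium need not attract. Without a constraint, every trajectory either converges or has long-run average between $\widehat\alpha/2$ and $(1+\widehat\alpha)/2$, where $\widehat\alpha$ is the unique equilibrium rate. Both bounds are sharp. Under demographic parity or equality of opportunity, no such bound exists. We construct populations with Gaussian features in which a group's unique equilibrium rate, and the rate near which it actually stays, can be prescribed independently. For any group sizes, the fair equilibrium can have both groups almost fully qualified while almost every fair trajectory leaves one group almost entirely unqualified, even though the unconstrained dynamics converges. We also bound this failure in terms of the coupling between the groups, tightly up to a logarithmic factor, and show that averaging past policies removes it.

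## 1 Introduction

Decisions on loans or jobs change who will be qualified later, so a fairness constraint should be evaluated together with the population's response. Zhang et al. [1] do this in a model with hidden qualifications and a myopic institute. They give conditions for a unique equilibrium and compare the equilibria of unconstrained (`UN`), demographic parity (`DP`) and equality of opportunity (`EqOpt`) policies. They also observe oscillations in simulations and leave that case open.

One might hope to extend their results by showing that an oscillating population stays near its equilibrium on average. This is partly true without a constraint and can fail completely with one. The table gives the supremum, over all instances, of the distance between a group's long-run average and its nearest equilibrium rate.

| Effect of acceptance | `UN` | `DP` or `EqOpt` |
|---|---|---|
| Raises future qualification ("leg-up") | $0$ | $0$, if qualification is persistent |
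| Lowers it ("lack of motivation") | $1/2$ | $1$ |

The contributions are as follows.

1. *A sharp factor-two law for unconstrained policies (Section 4).* It covers all transitions, including the two mixed cases that [1] leaves unresolved.
2. *Examples in which the fair equilibrium carries no information about a group's long-run rate (Section 5).* In these examples each rate moves by at most $\varepsilon$ per step after the first. The population looks settled, far from its only equilibrium.
3. *Nearly matching bounds on what the derivative condition of [1] guarantees (Section 5).* The condition is unnecessary for uniqueness under lack of motivation. It does limit the error, but it does not make the comparison of policies valid for long-run averages.
4. *An intervention that restores convergence and is exactly fair at every step (Section 6).*

## 2 Related Work

Fairness constraints can do harm after one step [3] or at equilibrium [1, 2, 4, 5]. The closest work besides [1] is by Mouzannar et al. [2], who show that demographic parity can prevent equality. They note that discrete time permits oscillation and pass to continuous time. Montaseri and Gohari [6] show that a parity penalty can also prevent equalization. Rateike et al. [7] obtain convergence by deploying a fixed policy. To our knowledge, no earlier work bounds the distance between the equilibrium and the long-run average in these models.

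Non-convergence itself is well known. Retraining can alternate between two models [8], multi-agent learning can be chaotic [9], and best responses to selection rules can cycle [10]. Time averages of learning in games can miss the equilibrium [11]. Our examples use a switch that locks onto a fixed on/off pattern, an effect familiar from leaky sigma-delta modulators [12]. What is new here is the sharp separation between unconstrained and fair policies in one model.

We describe fair policies by a common rate, as in [3]. The proof of Proposition 1 is a standard sign argument for planar monotone maps [17]. Our intervention is a form of Mann averaging [15]. Related stabilizing methods appear in [13, 14].

## 3 Problem Formulation

**Population and features.** We use the model of [1]. Group $s\in\{a,b\}$ has share $p_s$ and qualification rate $\alpha^s\in(0,1)$. A member with hidden qualification $y\in\{0,1\}$ has a feature with density $G^s_y$. We omit $s$ when the group is fixed.

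**Assumption 1.** *The densities are continuous and positive on $\mathbb R$, and $G_1^s/G_0^s$ increases strictly from $0$ to $\infty$.*

This is the likelihood ratio assumption of [1], with the range specified so that optimal thresholds are finite. A threshold rule with true positive rate $\tau$ has false positive rate $\varphi=\varphi_s(\tau)$. The derivative $\varphi_s'$ equals $G_0^s/G_1^s$ at the threshold and increases strictly from $0$ to $\infty$. In particular $\varphi\le\tau$. *Gaussian features of strength $\sigma$* are $G_0=\mathcal N(0,1)$ and $G_1=\mathcal N(\sigma,1)$.

**Transitions.** A member with qualification $y$ who receives decision $d$ is qualified at the next step with probability $T_{yd}\in(0,1)$. Thus
$$\alpha_{t+1}=\alpha_tg^1+(1-\alpha_t)g^0,\qquad g^1=T_{10}+(T_{11}-T_{10})\tau,\quad g^0=T_{00}+(T_{01}-T_{00})\varphi. \tag{1}$$
After one step the state lies in $\mathcal B=I_a\times I_b$, where $I_s=[\min T^s_{yd},\max T^s_{yd}]$. Let $\lambda<1$ be the larger of the lengths of $I_a$ and $I_b$.

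**Condition 1.** *For both groups and both values of $y$:* (A) *$T_{y1}\le T_{y0}$ (lack of motivation);* (B) *$T_{y1}\ge T_{y0}$ (leg-up).*

We call the transitions *persistent* if $T_{1d}\ge T_{0d}$ for both groups and both decisions.

**Myopic policies.** The institute gains $u_+$ from accepting a qualified person and loses $u_-$ from accepting an unqualified one. With $c=u_-/(u_++u_-)$, it maximizes
$$\sum_s p_s\big[(1-c)\alpha^s\tau_s-c(1-\alpha^s)\varphi_s\big].$$
Threshold rules are optimal by the Neyman–Pearson lemma. A fair policy is specified by a common *level* $k$. Under `EqOpt`, $k=\tau_s$. Under `DP`, $k=\alpha^s\tau_s+(1-\alpha^s)\varphi_s$. Let $f_s(\alpha,k)$ be the next rate given by (1). The derivative of the utility in $k$ is $H=p_aV_a(\alpha^a,k)+p_bV_b(\alpha^b,k)$, where
$$V_s=(1-c)\alpha-c(1-\alpha)\varphi_s'\quad(\texttt{EqOpt}),\qquad V_s=\gamma_s-c\quad(\texttt{DP}).$$
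Here $\gamma_s=\alpha/(\alpha+(1-\alpha)\varphi'_s)$ is the probability that a person at the threshold is qualified.

**Long-run outcomes.** An *equilibrium* $(\widehat\alpha^a,\widehat\alpha^b)$ is a fixed point of the dynamics. A *long-run average* is a limit point of $\frac1N\sum_{t<N}(\alpha^a_t,\alpha^b_t)$. Distances are in the maximum norm.

## 4 Evolution and Long-run Averages of Qualification Rates

### 4.1 Unconstrained policies obey a factor-two law

Under `UN` the groups evolve separately. The behavior of each is governed by the effect of acceptance on a person at the threshold:
$$\kappa=c\,(T_{11}-T_{10})+(1-c)(T_{01}-T_{00}).$$

**Theorem 1 (Factor-two law).** *Consider one group under `UN`.*

1. *If $\kappa\ge0$, every trajectory converges to an equilibrium.*
2. *If $\kappa\le0$, the equilibrium $\widehat\alpha$ is unique, and every long-run average lies in $[\widehat\alpha/2,\,(1+\widehat\alpha)/2]$.*
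3. *For every $x\in(0,1)$, the pair (equilibrium, long-run average) can be arbitrarily close to $(x,x/2)$, and also to $(x,(1+x)/2)$, under Condition 1(A).*

So the equilibrium never overstates the qualified fraction, or the unqualified fraction, by more than a factor of two. Part 1 also agrees with the absence of oscillation under Condition 1(B) in the experiments of [1].

### 4.2 Fair policies

Write $\mathrm{TP}=\alpha\tau$ and $\mathrm{TN}=(1-\alpha)(1-\varphi)$.

**Lemma 1 (Structure of fair policies).** *The following hold under `DP` and under `EqOpt`.*

1. *$V_s$ is strictly increasing in $\alpha$ and strictly decreasing in $k$. The optimal level $K(\alpha^a,\alpha^b)$ is the unique zero of $H$. It is continuous and increasing in both rates.*
2. *If $\alpha$ increases by $e$ at a fixed level, then $\mathrm{TP}$ increases by $w_1e$ and $\mathrm{TN}$ decreases by $w_0e$, for some $w_0,w_1\in[0,1]$ with $w_0+w_1\ge1$. Moreover, $f_s$ is $\lambda$-Lipschitz in $\alpha$.*
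3. *Under Condition 1(A), there is exactly one equilibrium.*

Part 3 removes the derivative condition from Theorem 2(1) of [1]. Under leg-up, equilibria describe the long run exactly.

**Proposition 1.** *If the transitions are persistent and satisfy Condition 1(B), every trajectory under `DP` or `EqOpt` converges to an equilibrium.*

## 5 The Long-term Impact of Fairness Constraints Away from Equilibrium

Call an instance *$\varepsilon$-mild* if its features are Gaussian, its transitions are persistent, and $0\le T^s_{y0}-T^s_{y1}\le\varepsilon$ for all $s,y$. Such an instance satisfies Condition 1(A), so each of the three policies has a unique equilibrium.

**Groups with the same features.** The first example shows that Theorem 1(2) has no analogue for fair policies.

**Theorem 2 (Equilibrium and outcome are independent).** *Let $x_{\rm un},x_{\rm eq},x_{\rm tr},\varepsilon\in(0,1)$ be arbitrary. There is an $\varepsilon$-mild instance, with the same features in both groups, such that:*

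1. *Under `UN`, the equilibrium is within $\varepsilon$ of $(x_{\rm un},x_{\rm un})$, and every trajectory eventually stays within $\varepsilon$ of this point.*
2. *Under `DP` and `EqOpt`, the equilibrium is within $\varepsilon$ of $(x_{\rm un},x_{\rm eq})$.*
3. *Under `DP` and `EqOpt`, the trajectory from almost every initial state eventually stays within $\varepsilon$ of $(x_{\rm un},x_{\rm tr})$.*

For example, take $x_{\rm un}=x_{\rm eq}=0.99$ and $x_{\rm tr}=0.01$. Comparing equilibria suggests that the constraint is harmless. In fact it lowers the rate of group $b$ from about 99% to about 1%.

In the construction, the features are weak, so the institute switches sharply between accepting and rejecting group $a$. The equilibrium uses an intermediate level, which we can place anywhere. The trajectory instead alternates between levels near $0$ and $1$. This barely moves group $a$, but the constraint applies the same levels to group $b$. That group changes slowly and responds to the average level $1/2$.

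**Groups of any size.** In Theorem 2, group $b$ is small, and group $a$ may oscillate slightly even under `UN`. Neither is needed when the features differ.

**Theorem 3 (Equality at equilibrium only).** *For all $p_a,\varepsilon\in(0,1)$ there is an $\varepsilon$-mild instance with shares $(p_a,1-p_a)$ such that:*

1. *Under `UN`, the dynamics is a contraction on $\mathcal B$, and its limit has $\alpha^a\ge1-\varepsilon$ and $\alpha^b\le\varepsilon$.*
2. *Under `DP` and `EqOpt`, the equilibrium has $\widehat\alpha^a,\widehat\alpha^b\ge1-\varepsilon$.*
3. *Under `DP` and `EqOpt`, from almost every initial state, $\alpha^a_t\ge1-\varepsilon$ and $\alpha^b_t\le\varepsilon$ for all large $t$.*

Here the constraint itself causes the oscillation. It removes almost the entire disparity at equilibrium and almost none of it along the trajectory.

**Groups with bounded coupling.** Let $h^s(\alpha^a,\alpha^b)=(1-g^1)/g^0$, evaluated for group $s$ under the optimal fair policy. Say that group $s$ has *coupling at most $L$* if $h^s$ is $L$-Lipschitz in the other group's rate $\alpha^{-s}$. Under Condition 1(A), the derivative condition of [1] is $|\partial h^s/\partial\alpha^{-s}|<1$ for both groups. The next result shows that a collapse like the ones above requires large coupling.

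**Theorem 4 (Dependence on coupling).** *Consider `DP` or `EqOpt` under Condition 1(A).*

1. *If group $s$ has coupling at most $L$ and $\widehat\alpha^s\ge1/2$, all its long-run averages are at least $1/(336(1+L))$.*
2. *For every large $L$, there is an instance in which group $b$ has coupling at most $L$ and $\widehat\alpha^b\ge1/2$, but $\limsup_t\alpha^b_t=O(\sqrt{\log L}/L)$ whenever $\alpha_0^a\ge0.85$.*

Weak coupling still does not protect the comparison between policies. Theorem 4 of [1] states that, with shared features and Condition 1(A), fairness widens the equilibrium gap and preserves its sign. Both conclusions can fail for long-run averages.

**Proposition 2.** *For every small $\sigma$ there is an instance with shared Gaussian features that satisfies Condition 1(A) and the derivative condition, and in which `DP` and `EqOpt` strictly widen the equilibrium gap. However, if $\alpha_0^a\notin(0.75,0.85)$, every long-run average of $\alpha_t^a-\alpha_t^b$ is $-\sigma^2/3+o(\sigma^2)$ under `UN`, and $\sigma^2/6+o(\sigma^2)$ under `DP` and `EqOpt`.*

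## 6 An Effective Intervention

Every level gives an exactly fair policy. The institute can therefore smooth its levels over time without violating the constraint.

**Proposition 3.** *Assume Condition 1(A) and fix `DP` or `EqOpt`. If the institute uses the level $k_t=\frac1{t+1}\sum_{j\le t}K(\alpha^a_j,\alpha^b_j)$, every trajectory converges to the equilibrium of the myopic fair policy.*

This rule needs no knowledge of the transitions. In Theorem 3 it raises the limiting rate of group $b$ to at least $1-\varepsilon$.

## 7 Conclusion

Equilibrium analysis extends to oscillating populations within a sharp factor of two when decisions are unconstrained. Under `DP` or `EqOpt` it does not extend without further assumptions, such as bounded coupling or averaged policies. We leave open whether the logarithm in Theorem 4 can be removed, and whether Proposition 1 holds without persistence.

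## Broader Impact

An assessment of a fairness rule should check that the equilibrium is reached, and nearly constant qualification rates are not evidence that it has been. Our examples are worst cases in which the policy changes sharply between rounds. They do not show how often this happens in practice. Averaging helps only when the equilibrium is the desired outcome.

## Appendix A: Derivations for Gaussian Features

Let $n$ and $Q$ be the standard normal density and upper tail. For strength $\sigma$ and threshold $\theta$,
$$\tau=Q(\theta-\sigma),\quad \varphi=Q(\theta),\quad \varphi'=e^{\sigma^2/2-\sigma\theta},\quad \theta=\frac{\operatorname{logit}\gamma-\operatorname{logit}\alpha}{\sigma}+\frac\sigma2. \tag{2}$$
Under `UN`, $\gamma=c$. Limits in this appendix are as $\sigma\to0$.

**Weak features (strength $\sigma$).** Since $\varphi\le k\le\tau\le\varphi+\sigma$, both $\tau$ and $\varphi$ tend to $k$ uniformly. By the implicit function theorem, $\theta$ is smooth in $(\alpha,k,\sigma)$, including at $\sigma=0$. Hence, under either constraint,
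$$\tau,\varphi\to k,\qquad V\to\alpha-c\qquad\text{in }C^1\text{ on compact subsets of }(0,1)^2. \tag{3}$$

**Strong features (strength $1/\sigma$).** With $\zeta=Q^{-1}(\tau)$, we have $\varphi=Q(\zeta+1/\sigma)$, $\varphi'=e^{-\zeta/\sigma-1/(2\sigma^2)}$ and $\varphi''=\varphi'/(\sigma n(\zeta))$. All three tend to $0$ uniformly for $\tau$ in compact subsets of $(0,1)$. Also $k\le\tau\le k/\alpha$. Therefore, in $C^1$ on compact subsets of $\{0<k<\alpha<1\}$,
$$\tau\to k/\alpha,\ \ V\to1-c\quad(\texttt{DP});\qquad \tau=k,\ \ V\to(1-c)\alpha\quad(\texttt{EqOpt}). \tag{4}$$

**Lemma 2 (Alternation).** *Fix `DP` or `EqOpt`, and consider instances satisfying Condition 1(A) in which only the Gaussian features depend on $\sigma$. Group $a$ has strength $\sigma$, with $T^a_{y0}=M$ and $T^a_{y1}=M-\Delta$. Let $\bar k\in(0,1]$ and $M-\bar k\Delta<\ell_-<\ell_+<M$. Suppose that, in $C^1$ on compact subsets of $\mathcal B\times(0,\bar k)$,*
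$$H\to p_a\big(\alpha^a-\psi(\alpha^b)\big),\qquad f_b\to f_b^0,$$
*where $\ell_-<\psi<\ell_+$, $|\psi'|\le\frac14$, $\partial_\alpha f_b^0\ge\frac12$ and $|\partial_kf_b^0|\le\frac\Delta4$. Put $\mathcal B_-=\mathcal B\cap\{\alpha^a\le\ell_-\}$ and $\mathcal B_+=\mathcal B\cap\{\alpha^a\ge\ell_+\}$.*

*Then $K=o(1)$ on $\mathcal B_-$ and $K\ge\bar k-o(1)$ on $\mathcal B_+$, uniformly. For small $\sigma$, we have $\ell_-<\widehat\alpha^a<\ell_+$, and the trajectory from almost every initial state eventually alternates between $\mathcal B_-$ and $\mathcal B_+$.*

*Proof.* Fix $k\in(0,\bar k)$. For small $\sigma$, $H(\cdot,k)$ is negative on $\mathcal B_-$ and positive on $\mathcal B_+$. This gives the bounds on $K$. Since $f_a=M-\Delta k+o(1)$ uniformly, the update map $\Phi$ sends $\mathcal B_-$ into $\mathcal B_+$ and $\mathcal B_+$ into $\mathcal B_-$.

Let $E$ be the Borel set of points of $\mathcal B$ whose orbits avoid both sets. It contains the equilibrium. It remains to show that $\Phi^{-1}(E)$ is null. At a point of $E$, the next rate of group $a$ lies in $(\ell_-,\ell_+)$. So the level lies in a compact interval $J\subset(0,\bar k)$ that does not depend on small $\sigma$.

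*The set $E$ is null.* Take two points of $E$ that differ by $(u,v)$, with $u\ne0$ and $|v|\le|u|$. Let their levels differ by $w$. Both levels are zeros of $H$, so the mean value theorem on $\mathcal B\times J$ gives
$$H_au+H_bv+H_kw=0.$$
The partial derivatives satisfy $H_a=p_a+o(1)$, $|H_b|\le p_a/4+o(1)$ and $H_k=o(1)$. Hence $|u|\le o(1)|w|$. The images under $\Phi$ therefore differ by $(u',v')$, where
$$|u'|=(\Delta+o(1))|w|,\qquad |v'|\le(\Delta/4+o(1))|w|.$$
For small $\sigma$, this gives $|v'|\le|u'|$ and $|u'|\ge2|u|$. Iterating contradicts boundedness. So $E$ contains at most one point for each value of $\alpha^b$, and is null by Fubini's theorem.

*Its preimage is null.* The function $H$ is real analytic and $H_k<0$, so $\Phi$ is real analytic on $(0,1)^2$. Since $\partial K/\partial\alpha^s=H_s/|H_k|$,
$$|H_k|\det D\Phi=|H_k|\,\partial_\alpha f_a\,\partial_\alpha f_b+H_a\,\partial_kf_a\,\partial_\alpha f_b+H_b\,\partial_kf_b\,\partial_\alpha f_a.$$
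At the equilibrium, $\partial_\alpha f_a=o(1)$, so the right side is at most $-p_a\Delta/2+o(1)$. Thus the analytic function $\det D\Phi$ is not identically zero, and its zero set is null. Outside that set $\Phi$ is a local diffeomorphism. Preimages of null sets are therefore null. ∎

**Lemma 3.** *There are absolute constants $\sigma_0,c_0,C>0$ with the following property. Let both groups have strength $\sigma\le\sigma_0$, let $c=4/5$, and let $p_b\le1/100$. Under the optimal `DP` or `EqOpt` policy, for both groups:*

1. *If $\alpha^a\le0.75$, then $\tau_s,\varphi_s\le e^{-c_0/\sigma^2}$. If $\alpha^a\ge0.85$, then $\tau_s,\varphi_s\ge1-e^{-c_0/\sigma^2}$.*
2. *The derivatives of $\tau_s$ and $\varphi_s$ in $\alpha^{-s}$ have absolute value at most $Cp_{-s}/\sigma$ on $(0,1)^2$.*

*Proof.* Under `EqOpt`, both groups use the threshold (2) with $\gamma=c$ and with $\alpha$ replaced by $\bar\alpha=p_a\alpha^a+p_b\alpha^b$. Since $|\bar\alpha-\alpha^a|\le1/100$, part 1 follows from Gaussian tail bounds. Also
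$$\Big|\frac{\partial\theta}{\partial\alpha^s}\Big|=\frac{p_s}{\sigma\bar\alpha(1-\bar\alpha)}=O\big(p_se^{\sigma|\theta|}/\sigma\big).$$
Multiplying by $n(\theta)$ or $n(\theta-\sigma)$ gives part 2.

Under `DP`, the equation $p_a\gamma_a+p_b\gamma_b=c$ gives $|\gamma_a-c|\le1/99$. Both thresholds lie in $[\zeta,\zeta+\sigma]$, where $\zeta=Q^{-1}(k)$. Part 1 now follows from (2) for group $a$.

For part 2, put $n_s=\alpha n(\theta-\sigma)+(1-\alpha)n(\theta)$. Implicit differentiation gives
$$\partial_k\theta=-\frac1{n_s},\qquad \partial_k\gamma=-\frac{\sigma\gamma(1-\gamma)}{n_s},\qquad \partial_\alpha\gamma=\frac{\gamma(1-\gamma)}{\alpha(1-\alpha)}+\frac{\sigma\gamma(1-\gamma)(\tau-\varphi)}{n_s}.$$
Let $W=e^{\sigma|\zeta|}$ and $\sigma\le1$. On $[\zeta-\sigma,\zeta+\sigma]$, the density $n$ lies between $n(\zeta)/(2W)$ and $Wn(\zeta)$. The first term of $\partial_\alpha\gamma$ is at most $e^{|\sigma\theta-\sigma^2/2|}\le2W$. Hence
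$$\partial_\alpha\gamma_s\le3W^2,\qquad |H_k|\ge p_a|\partial_k\gamma_a|\ge\frac{\sigma}{7Wn(\zeta)},\qquad \partial_k\tau_s,\ \partial_k\varphi_s\le2W^2.$$
The cross derivatives are thus at most $42p_{-s}W^5n(\zeta)/\sigma$, and $W^5n(\zeta)$ is uniformly bounded. ∎

## Appendix B: Proofs

**The proof of Theorem 1.** The optimal $\tau(\alpha)$ solves $c(1-\alpha)\varphi'(\tau)=(1-c)\alpha$, so it is continuous and increasing. At this value, the derivative of (1) in $\tau$ is $\kappa\alpha/c$. Let $F$ be the update map. For $\alpha_1<\alpha_2$, the chain rule for Stieltjes integrals gives
$$F(\alpha_2)-F(\alpha_1)=\int_{\alpha_1}^{\alpha_2}(g^1-g^0)\,d\alpha+\frac\kappa c\int_{\alpha_1}^{\alpha_2}\alpha\,d\tau(\alpha),\qquad |g^1-g^0|\le\lambda.$$

*Part 1.* If $\kappa\ge0$, then $F(\alpha_2)-F(\alpha_1)>-(\alpha_2-\alpha_1)$, so $F$ has no orbit of period two. Coppel's theorem [16] states that if a continuous self-map of a compact interval has no such orbit, every orbit converges to a fixed point. Apply it on $I_s$.

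*Part 2.* If $\kappa\le0$, the drift $D(\alpha)=F(\alpha)-\alpha$ is strictly decreasing. It therefore has a unique zero $\widehat\alpha$. Put $U=(1+\widehat\alpha)/2$.

Consider a maximal run $\alpha_i,\dots,\alpha_{j-1}>\widehat\alpha$, together with the next term $\alpha_j\le\widehat\alpha$. This block decreases, so its increments $D(\alpha_t)$ increase. It is thus a convex sequence, and its mean is at most $(\alpha_i+\alpha_j)/2\le U$. The blocks are disjoint, and terms outside them are at most $\widehat\alpha$.

At any horizon, at most one run is unfinished. It has at most $1+1/|D(U)|$ terms above $U$, because each such term is followed by a drop of at least $|D(U)|$. Hence $\sum_{t<N}\alpha_t\le NU+O(1)$. The same argument for $1-\alpha_t$ gives the lower bound.

*Part 3.* Take $c=x$, transitions $T_{y1}=m<x<M=T_{y0}$, and strength $\sigma\to0$. By (2), $F$ tends to $M$ locally uniformly on $(0,x)$ and to $m$ locally uniformly on $(x,1)$. So $\widehat\alpha\to x$, and the trajectory from $M$ has long-run averages $(m+M)/2+o(1)$. Let $(m,M)$ approach $(0,x)$ or $(x,1)$. ∎

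**The proof of Lemma 1.** *Part 1.* The rate $\tau$ is continuous in $(\alpha,k)$ and strictly increasing in $k$. It is non-increasing in $\alpha$; under `DP` this follows from $\varphi\le\tau$. Since $\varphi'$ is strictly increasing, $V_s$ has the stated monotonicity. It is positive near $k=0$ and negative near $k=1$. The claims about $K$ follow.

*Part 2.* Under `EqOpt`, take $w_1=\tau$ and $w_0=1-\varphi$. Under `DP`, increasing $\alpha$ does not increase $\tau$ or $\varphi$. Hence $\mathrm{TP}=k-(1-\alpha)\varphi$ and $\alpha-\mathrm{TP}=\alpha(1-\tau)$ are both non-decreasing, so $w_1\in[0,1]$. The identity $\mathrm{TN}=1-\alpha-k+\mathrm{TP}$ gives $w_0=1-w_1$. In both cases, the difference quotient of $f_s$ in $\alpha$ is
$$\big[w_1T_{11}+(1-w_1)T_{10}\big]-\big[w_0T_{00}+(1-w_0)T_{01}\big]\in[-\lambda,\lambda]. \tag{5}$$

*Part 3.* By part 2, $f_s(\cdot,k)$ has a unique fixed point $m_s(k)$, which is continuous in $k\in[0,1]$. Under Condition 1(A), $f_s$ is non-increasing in $k$, and hence so is $m_s$. Equilibria correspond to fixed points of $R(k)=K(m_a(k),m_b(k))$. This map is continuous and non-increasing from $[0,1]$ to $(0,1)$, so it has exactly one fixed point $\widehat k$. ∎

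**The proof of Proposition 1.** Since $w_1\ge1-w_0$, Condition 1(B) and persistence make (5) non-negative. So $f_s$ is non-decreasing in both arguments. Let $d_t^s=\alpha^s_{t+1}-\alpha^s_t$, and let $k_t$ be the level at time $t$.

If $d^a_t,d^b_t\ge0$, then $k_{t+1}\ge k_t$, and the same inequalities hold at all later times. The case $d^a_t,d^b_t\le0$ is symmetric. If neither case ever occurs, the signs are strictly opposite at every time. Suppose $d^a_t>0>d^b_t$. Then $k_{t+1}\ge k_t$ implies $d^a_{t+1}\ge0$, and $k_{t+1}\le k_t$ implies $d^b_{t+1}\le0$. Either way the sign pattern is preserved.

Each coordinate is therefore eventually monotone. The limit is an equilibrium by continuity. ∎

**The proof of Theorem 2.** Write $z=x_{\rm un}$ and $q=x_{\rm tr}$. The function
$$m(k)=\frac{q(1-k)}{q(1-k)+(1-q)k}$$
decreases from $1$ to $0$. Choose $\beta\in(0,1)$ with $m(\beta)=x_{\rm eq}$. Set
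$$c=z,\qquad \Delta=\tfrac12\min\{\varepsilon,z,1-z\},\qquad M=z+\beta\Delta.$$
Choose $0<\eta<\Delta\min\{\beta,1-\beta\}$ so that $|m(k)-x_{\rm eq}|\le\varepsilon/2$ whenever $|k-\beta|\le2\eta/\Delta$. Choose the shares with $p_b/p_a<\eta$. Finally choose $\delta\le\Delta/4$ small, and then $\sigma$ small. Below, $o(1)$ refers to $\sigma\to0$ with $\delta$ fixed.

Both groups have strength $\sigma$. Group $a$ has $T^a_{y0}=M$ and $T^a_{y1}=M-\Delta$. Group $b$ has
$$T^b_{00}=\delta q+\delta^2,\quad T^b_{01}=\delta^2,\quad T^b_{10}=1-\delta^2,\quad T^b_{11}=1-\delta(1-q)-\delta^2.$$
The instance is $\varepsilon$-mild. Under every policy, $|\alpha_t^a-z|\le\Delta$ for $t\ge1$, so only group $b$ needs attention. Its update is
$$\alpha\mapsto\alpha+\delta\big[q(1-\varphi)(1-\alpha)-(1-q)\tau\alpha+\delta(1-2\alpha)\big]. \tag{6}$$

*Part 1.* By (2), under `UN` we have $\tau,\varphi\to0$ at $\alpha=z-\Delta$, and $\tau,\varphi\to1$ at $\alpha=z+\Delta$. For small $\delta$ and $\sigma$, the drift is positive at the first point and negative at the second. So the equilibrium is within $\Delta$ of $z$.

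The drift is strictly decreasing and has absolute value at most $2\delta$. A trajectory therefore either converges monotonically to the equilibrium, or crosses it and then stays within $2\delta$ of it. Finally, $\Delta+2\delta<\varepsilon$.

*Part 2.* By (3) and (6), Lemma 2 applies with $\bar k=1$, $\ell_\pm=z\pm\eta$ and $\psi(\alpha^b)=z-(p_b/p_a)(\alpha^b-z)$. Indeed, $|\partial_kf_b^0|\le\delta$ and $\partial_\alpha f_b^0\ge1-\delta-2\delta^2$.

Since $\widehat\alpha^a=M-\Delta\widehat k+o(1)$ is within $\eta$ of $z$, we have $|\widehat k-\beta|\le2\eta/\Delta$. Solving (6) for its fixed point gives
$$\widehat\alpha^b=\frac{q(1-\varphi)+\delta}{q(1-\varphi)+(1-q)\tau+2\delta}=m(\widehat k)+O(\delta)+o(1),$$
because the denominator is at least $\min\{q,1-q\}$. This is within $\varepsilon$ of $x_{\rm eq}$.

*Part 3.* By Lemma 2, from almost every initial state the level eventually alternates between $o(1)$ and $1-o(1)$. Two steps of (6), in either order, give
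$$\alpha^b_{t+2}-q=(1-\delta)(\alpha^b_t-q)+O(\delta^2)+o(1),$$
uniformly in large $t$. Hence $\limsup_t|\alpha^b_t-q|\le O(\delta)+o(1)<\varepsilon$. ∎

**The proof of Theorem 3.** Set $r=\varepsilon/5$, $\Delta=\varepsilon/2$ and $\delta=\Delta/4$. Put $\mu=p_b(1-c)/p_a$, and choose $c$ so close to $1$ that
$$\mu\le\Delta\delta r^3/3,\qquad 1-c+\mu\le\varepsilon/2.$$
Group $a$ has strength $\sigma$, with $T^a_{y0}=M=c-\mu\delta r/4$ and $T^a_{y1}=M-\Delta$. Thus $I_a\subset[1-\varepsilon,c)$, which gives all the bounds on $\alpha^a$. Group $b$ has strength $1/\sigma$ and
$$T^b_{00}=T^b_{01}=\delta r,\qquad T^b_{10}=1-\delta r^2,\qquad T^b_{11}=1-\delta-\delta r^2.$$
The instance is $\varepsilon$-mild, and $\alpha^b\ge\delta r$ on $\mathcal B$. The update of group $b$ is
$$\alpha\mapsto\alpha+\delta\big[r(1-\alpha)-(r^2+\tau_b)\alpha\big]. \tag{7}$$

*Part 1.* By (2), under `UN` we have $\tau_a,\varphi_a\to0$ on $I_a$ and $\tau_b\to1$ on $I_b$, all in $C^1$. The two update maps thus converge in $C^1$ to affine contractions. The limiting fixed point for group $b$ is $r/(1+r+r^2)<\varepsilon$.

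*Part 2.* By (3) and (4), Lemma 2 applies with
$$\bar k=\delta r,\qquad \ell_-=c-2\mu,\qquad \ell_+=c-\mu\delta r/2.$$
Here $\psi=c-\mu$ under `DP`, and $\psi=c-\mu\alpha^b$ under `EqOpt`. In both cases $\psi\in[c-\mu,\,c-\mu\delta r]$, $|\partial_kf_b^0|\le\delta$ and $\partial_\alpha f_b^0\ge1-3\delta$. Also $M-\bar k\Delta<\ell_-$ by the choice of $\mu$.

Since $\widehat\alpha^a>\ell_-$, we get $\widehat k\le2\mu/\Delta+o(1)\le\delta r^3$. At equilibrium, therefore, $\tau_b\le\widehat k/\widehat\alpha^b\le r^2$. By (7),
$$\widehat\alpha^b=\frac r{r+r^2+\tau_b}\ge\frac1{1+2r}\ge1-\varepsilon.$$

*Part 3.* Consider the level at which $\tau_b=1/2$. It equals $1/2$ under `EqOpt` and $\alpha^b/2+o(1)$ under `DP`. By (3) and $\varphi_b'(1/2)\to0$, the value of $H$ at this level tends to $p_a(\alpha^a-\psi(\alpha^b))$, uniformly on $\mathcal B$. This limit is positive on $\mathcal B_+$, so the optimal policy has $\tau_b\ge1/2$ there.

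By Lemma 2, almost every trajectory eventually visits $\mathcal B_+$ at every second step. Then (7) gives
$$\alpha^b_{t+2}\le(1-\delta/2)\alpha^b_t+2\delta r.$$
Hence $\limsup_t\alpha^b_t\le4r<\varepsilon$. ∎

**The proof of Theorem 4.** *Part 1.* Write the drift of group $s$ as $\mathrm{In}-\mathrm{Out}$, where
$$\mathrm{In}=T_{01}(1-\alpha)+(T_{00}-T_{01})\mathrm{TN},\qquad \mathrm{Out}=(1-T_{10})\alpha+(T_{10}-T_{11})\mathrm{TP}.$$
By Condition 1(A) and Lemma 1, $\mathrm{In}$ is non-increasing in $\alpha$ and $k$, and $\mathrm{Out}$ is non-decreasing in both. With $\rho=T_{00}$ and $\omega=1-T_{11}$,
$$\rho\,\mathrm{TN}\le\mathrm{In}\le\rho,\qquad \omega\,\mathrm{TP}\le\mathrm{Out}\le\omega\alpha.$$

We first bound the drift at low rates. Put $\xi=1/(8(1+L))$ and $e=\widehat\alpha^s-\xi\ge3/8$. At equilibrium the two flows are equal. Lower the rate to $\xi$ while keeping the level $\widehat k$. By Lemma 1(2), $\mathrm{Out}$ falls by at least $w_1e\omega$ and $\mathrm{In}$ rises by at least $w_0e\rho$. The new ratio therefore satisfies
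$$\frac{\mathrm{Out}}{\mathrm{In}}\le\frac{1-w_1e}{1+w_0e}\le\frac1{1+e}\le\frac8{11}.$$
The optimal level at rates $(\xi,\widehat\alpha^{-s})$ is at most $\widehat k$, so the same bound holds under the optimal policy. Under that policy the ratio equals $h^s\xi/(1-\xi)$. Thus, at own rate $\xi$ and any rate of the other group,
$$\frac{\mathrm{Out}}{\mathrm{In}}\le\frac8{11}+\frac{L\xi}{1-\xi}\le\frac8{11}+\frac17<\frac78.$$
If $\varphi\le1/2$ at such a state, the drift is at least $\mathrm{In}/8\ge\rho/19$. Otherwise $\tau\ge1/2$, and the drift is at least $\mathrm{Out}/7\ge\omega\xi/14$. Lowering the group's own rate further lowers the level and raises the drift. Hence
$$\alpha_t\le\xi\quad\Longrightarrow\quad\alpha_{t+1}-\alpha_t\ge\nu:=\min\{\rho/19,\ \omega\xi/14\}.$$

Suppose first that $\nu=\omega\xi/14$. Let $S=\sum_{t<N}\alpha_t$, and let $N_0$ count the times $t<N$ with $\alpha_t\le\xi$. Summing the drifts gives $N_0\nu-\omega S\le1$. Also $(N-N_0)\xi\le S$. Together these give $N\xi\le15S+O(1)$.

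Suppose instead that $\nu=\rho/19$. Then every upward step is at most $19\nu$. Form a block from each maximal run with $\alpha_t\le\xi$ and the term that follows it. These blocks are increasing, disjoint and of bounded length. Suppose a block starts below $\xi/2$ and has $N_1$ terms that are at least $\xi/2$. Climbing from below $\xi/2$ to above $\xi$ requires $N_1\ge\max\{1,\xi/(38\nu)\}$. The number of terms below $\xi/2$ is at most $1+\xi/(2\nu)\le20N_1$. Asymptotically, at least $1/21$ of all terms are therefore at least $\xi/2$.

In both cases every long-run average is at least $\xi/42=1/(336(1+L))$.

*Part 2.* Let $\Lambda$ be large. Use the setting of Lemma 3 with $p_b=1/100$ and $\sigma^2=c_0/\log(2\Lambda)$. Take
$$T^a_{00}=0.99,\qquad T^a_{01}=T^a_{10}=T^a_{11}=0.01,$$
$$T^b_{00}=T^b_{01}=\frac1{2\Lambda},\qquad T^b_{10}=1-\frac1{4\Lambda},\qquad T^b_{11}=\frac12-\frac1{4\Lambda}.$$
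These transitions satisfy Condition 1(A), although those of group $a$ are not persistent. We have $h^b=1/2+\Lambda\tau_b$. By Lemma 3(2), group $b$ has coupling $O(\Lambda\sqrt{\log\Lambda})$.

Group $a$ updates by $\alpha\mapsto0.01+0.98(1-\alpha)(1-\varphi_a)$, so $\widehat\alpha^a\le1/2$. By Lemma 3(1), $\tau_b\le1/(2\Lambda)$ at equilibrium. Hence $\widehat\alpha^b=1/(1+h^b)\ge1/2$.

If $\alpha_0^a\ge0.85$, Lemma 3(1) shows that $\alpha^a_t$ is alternately at least $0.85$ and at most $0.1$. So $\tau_b\ge1/2$ at every second step, and $\alpha^b_{t+2}\le\frac34\alpha^b_t+1/\Lambda$. Thus $\limsup_t\alpha^b_t\le4/\Lambda$. Choose $\Lambda$ to be a small constant multiple of $L/\sqrt{\log L}$. ∎

**The proof of Proposition 2.** Use the setting of Lemma 3 with $p_b=\sigma^2$ and
$$T^a_{y0}=0.9,\qquad T^a_{y1}=0.1,\qquad T^b_{y0}=\tfrac12+\tfrac{\sigma^2}3,\qquad T^b_{y1}=\tfrac12-\tfrac{2\sigma^2}3.$$
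By Lemma 3(2), $|\partial h^a/\partial\alpha^b|=O(p_b/\sigma)$ and $|\partial h^b/\partial\alpha^a|=O(\sigma^2/\sigma)$. Both are uniformly $O(\sigma)$, so the derivative condition holds.

Suppose $\alpha_0^a\notin(0.75,0.85)$. By Lemma 3(1), and by (2) for `UN`, the acceptance rate of group $a$ alternates between $o(\sigma^2)$ and $1-o(\sigma^2)$. Its long-run averages are $1/2+o(\sigma^2)$ under all three policies.

Under `UN`, group $b$ is accepted at rate $o(\sigma^2)$ after the first step, so its averages are $1/2+\sigma^2/3+o(\sigma^2)$. Under either constraint its acceptance rate alternates with that of group $a$, so its averages are $1/2-\sigma^2/6+o(\sigma^2)$. This gives the stated gaps.

The alternation also shows that each equilibrium has $\widehat\alpha^a>0.75>\widehat\alpha^b$. The functions $V_a$ and $V_b$ coincide and increase strictly in $\alpha$, so $V_a>0>V_b$ at a fair equilibrium. At that state, `UN` would accept more of group $a$ and less of group $b$. The unconstrained drift there is thus negative for $a$ and positive for $b$. Since that drift is strictly decreasing, the fair equilibrium has $\widehat\alpha^a>\widehat\alpha^a_{\texttt{UN}}$ and $\widehat\alpha^b<\widehat\alpha^b_{\texttt{UN}}$. ∎

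**The proof of Proposition 3.** Use $m_s$, $R$ and $\widehat k$ from the proof of Lemma 1. We have $|k_{t+1}-k_t|\le1/(t+2)$ and
$$|\alpha^s_{t+1}-m_s(k_{t+1})|\le\lambda|\alpha^s_t-m_s(k_t)|+|m_s(k_t)-m_s(k_{t+1})|.$$
Uniform continuity gives $\alpha_t^s-m_s(k_t)\to0$. Hence
$$(t+2)k_{t+1}=(t+1)k_t+R(k_t)+\epsilon_t,\qquad \epsilon_t\to0.$$
Let $e_t=|k_t-\widehat k|$. If $k_t$ and $k_{t+1}$ lie strictly on the same side of $\widehat k$, then $(t+2)e_{t+1}\le(t+1)e_t+|\epsilon_t|$, because $R$ is non-increasing and $R(\widehat k)=\widehat k$. Otherwise $(t+2)e_{t+1}\le1$. By induction,
$$(t+1)e_t\le1+\sum_{j<t}|\epsilon_j|=o(t).$$
Thus $k_t\to\widehat k$ and $\alpha^s_t\to m_s(\widehat k)=\widehat\alpha^s$. ∎
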